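# The ROC Volumes of a Three-Class Scoring Function: Attainability and Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** On three-class data, a scoring function has three pairwise AUCs and six volumes under ROC surfaces, one for each ordering of the labels. The volume for the natural ordering is the VUS criterion. This paper determines exactly which values these quantities can take together. Six volumes are attainable if and only if they form a probability vector that satisfies three quadratic inequalities and avoids two explicit regions bounded by quartic hypersurfaces. Score distributions with eight atoms in total always suffice, and seven do not. Equivalently, we characterize the possible laws of the ordering of three independent random variables, which extends Trybuła's 1961 theorem on their pairwise comparisons. We deduce a closed formula for the set of VUS values compatible with three given AUCs. This set need not be an interval. Optimal scoring functions and problems with more classes are also considered.

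## 1 Introduction

When labels are ordinal, such as stages of a disease or grades of relevance, one looks for a scoring function that tends to increase with the label. With three labels, its accuracy is usually summarized by the volume under the ROC surface (VUS), see [Scu96] and [NY04]. Most learning algorithms, however, are designed for two labels and for the area under the ROC curve (AUC). Clémençon, Robbiano and Vayatis [CRV] connect the two criteria. Under a monotone likelihood ratio assumption, they bound the deficit of VUS by the AUC deficits of consecutive pairs of labels (Theorem 41 therein), and they base a pairwise aggregation method on this bound.

That bound is most informative near the optimum. It leaves a more basic question open: *what exactly do the pairwise AUCs of a scoring function say about its VUS?* The VUS is one of the six volumes introduced in [Scu96], and each AUC is a sum of three of them. The complete question is therefore which vectors of six volumes can occur.

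For the three AUCs alone, the answer is classical. Following the discovery of non-transitive random variables [ST59], Trybuła [Try61] described the attainable triples. See also [Suc02], and [DD23] for an account in the language of AUCs. The same three-dimensional set has been studied through nilpotent semigroups and optimal control in [AV19] and [Pod22]. The six volumes form a five-dimensional set, of which Trybuła's is a projection. In choice theory, describing it means characterizing *independent* random utility on three alternatives. Random utility without independence is well understood ([BM60], [Fal78]). With independence, the characterizations we know of cover binary choices only. The volume computed in the recent work [FHLW26] is a different object, attached to the set of all classifiers.

We describe the five-dimensional set completely, with no assumption on the class distributions, and then compute its projection on the three AUCs and the VUS. To the best of our knowledge, both results are new.

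Section 2 fixes notation. Section 3 states the characterization and explains its mechanism. Section 4 draws the consequences for pairwise criteria, and Section 5 gives examples. All proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Probabilistic setup and notation

Let $F_1,F_2,F_3$ be class distributions on a space $\mathcal X$, let $s$ be a measurable scoring function, and draw $X_k\sim F_k$ independently. Ties are broken uniformly at random. Formally, let $H$ be the average of the distribution functions of the $s(X_k)$, take independent uniform variables $U_k$, and set
$$S_k=(1-U_k)\,H(s(X_k)-)+U_k\,H(s(X_k)).$$
The $S_k$ are independent. The average of their laws is uniform on $[0,1]$, so each has a density bounded by $3$.

Throughout, $(i,j,k)$ denotes an arrangement of $(1,2,3)$, and $\bar t=1-t$.

**Definition 2.1.** (VOLUME PROFILE) *The profile of $s$ is the probability vector $v\in\mathbb R^6$ with coordinates $v_{ijk}=\mathbb P\{S_i<S_j<S_k\}$. A vector is attainable if it is the profile of some scoring function for some class distributions.*

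We have $\mathrm{VUS}(s)=v_{123}$, see [Scu96] or Proposition 35 in [CRV]. The attainable vectors are exactly the laws of the ordering of three independent, almost surely distinct, real random variables, since one may take $\mathcal X=\mathbb R$ and $s(x)=x$.

We use the linear forms
$$a_{ij}=v_{ijk}+v_{ikj}+v_{kij},\qquad \ell_i=v_{ijk}+v_{ikj},\qquad h_i=v_{jki}+v_{kji}.$$
Thus $a_{ij}=\mathrm{AUC}_{F_i,F_j}(s)$, while $\ell_i$ and $h_i$ are the probabilities that $S_i$ is the lowest and the highest score.

### 2.2 Finitely supported scores

**Definition 2.2.** (WORD) *A word of length $N$ is a sequence of $N$ labels, each carrying a nonnegative mass, such that the masses of each label sum to one. It defines independent variables $S_k$: the variable $S_k$ picks a position labelled $k$ according to these masses.*

Profiles of words are dense in the attainable set. Indeed, cut $[0,1]$ into $N$ equal cells, and in each cell concentrate the three classes at three distinct points. The ordering can change only if two scores fall in the same cell, which has probability at most $9/N$.

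## 3 Attainable volume profiles

### 3.1 Main result

Introduce the homogeneous polynomials
$$D^-_{ijk}=v_{ijk}\,a_{kj}-v_{ikj}\,a_{jk},\qquad D^+_{ijk}=v_{jki}\,a_{kj}-v_{kji}\,a_{jk},$$
$$f_{ijk}=D^-_{ijk}\,D^+_{ijk}-v_{jik}\,v_{kij}\,a_{kj}^2. \tag{1}$$
For a profile, $D^-_{ijk}$ is the covariance of the events "$S_j<S_k$" and "$S_i$ is lowest". Likewise, $D^+_{ijk}$ is the covariance of "$S_j<S_k$" and "$S_i$ is highest".

**Definition 3.1.** (EXCLUDED REGIONS) *Let $\Omega_{ijk}=\{D^-_{ijk}>0,\ D^+_{ijk}>0,\ f_{ijk}>0\}$, and set*
$$\Omega=\Omega_{123}\cap\Omega_{231}\cap\Omega_{312},\qquad \Omega'=\Omega_{132}\cap\Omega_{321}\cap\Omega_{213}.$$

These sets are open. A cyclic relabelling of the classes preserves $\Omega$ and $\Omega'$, and a transposition exchanges them.

**Theorem 3.2.** (ATTAINABLE PROFILES) *A probability vector $v\in\mathbb R^6$ is attainable if and only if*
$$v_{ijk}\,v_{kji}\le \ell_j\,h_j\quad\text{for } j=1,2,3, \tag{2}$$
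*and*
$$v\notin\Omega\cup\Omega'. \tag{3}$$
*Every attainable vector is the profile of a word of length at most $8$. The number $8$ cannot be lowered.*

Condition (2) is elementary. Since
$$\ell_jh_j-v_{ijk}v_{kji}=a_{ij}a_{jk}-v_{ijk}, \tag{4}$$
it says that the events $S_i<S_j$ and $S_j<S_k$ are negatively correlated. The substance of the theorem is condition (3), together with the fact that no further condition exists.

**Remark 3.1.** (CHOICE PROBABILITIES) *Since $v_{ijk}=a_{ij}-h_j$, the profile is determined by the probabilities of choosing each alternative from each menu of size two or three, when the highest score is chosen. Theorem 3.2 thus decides whether a full system of choice probabilities on three alternatives comes from independent utilities without ties.*

### 3.2 Lifting a class

Suppose that, with probability $\theta$, the score $S_i$ is replaced by a constant above all other scores. The profile becomes
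$$v^\theta=(1-\theta)\,v+\theta\,w_i(v),\qquad w_i(v)=a_{jk}\,e_{jki}+a_{kj}\,e_{kji}, \tag{5}$$
where $(e_{ijk})$ is the canonical basis. We call this a *lift* of class $i$. The forms $a_{jk}$ and $a_{kj}$, and hence $w_i$, are constant along the whole line $\theta\mapsto v^\theta$.

Let $\mathcal V$ be the compact set of probability vectors satisfying (2) and (3). The theorem rests on two facts.

**Proposition 3.3.** (INVARIANCE) *Let $v\notin\Omega$ be a probability vector with positive coordinates. Then $v^\theta\notin\Omega$ for every class $i$ and every $\theta\in[0,1)$.*

**Proposition 3.4.** (BOUNDARY PROFILES) *Every boundary point of $\mathcal V$, relative to the hyperplane $\sum v_{ijk}=1$, is the profile of a word of length at most $7$.*

Necessity follows because any triple of scores can be approximated by successive lifts. Sufficiency follows by running one lift backwards until it meets the boundary. Building distributions atom by atom is the semigroup viewpoint of [AV19], and checking invariance on the boundary is an idea going back to [Nag42]. No result of these papers is needed.

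## 4 What pairwise criteria say about the VUS

### 4.1 Arbitrary scoring functions

Write $a=a_{12}$, $b=a_{23}$, $c=a_{13}$ and $V=v_{123}$. The volume of the reversed ordering is then $W=v_{321}=1-a-b+V$. We leave aside the trivial cases $a=b=0$ and $a=b=1$, in which $c=V=a$.

**Theorem 4.1.** (AUC AND VUS) *Let $a,b\in[0,1]$ be as above, and let $M=\max(a,b)$. There exist class distributions and a scoring function with pairwise AUCs $(a,b,c)$ and VUS $V$ if and only if*
$$\max(0,\,a+b-1)\le V\le ab \tag{6}$$
*and*
$$\kappa V\le c\le 1-\kappa W,\qquad\text{where }\ \kappa=\frac{M-V}{M-ab}. \tag{7}$$

**Remark 4.1.** (TRYBUŁA'S INEQUALITIES) *The function $V\mapsto\kappa V$ is concave, so its minimum over (6) is at an endpoint. This gives $c\ge\min\{ab,\,(a+b-1)_+/M\}$. With the analogous upper bound, one recovers the conditions of [Try61]. The same concavity allows (7) to remove a middle portion of the interval (6).*

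### 4.2 Optimal scoring functions

Following [CRV], call a scoring function *optimal* if, for each pair of labels $k<l$, its ROC curve dominates that of every other scoring function. Their monotone likelihood ratio assumption is designed to ensure that one exists. Optimality narrows the range (6).

**Proposition 4.2.** (RANGE OF THE OPTIMAL VUS) *Let $a,b\in[1/2,1)$, $\alpha=2\bar a$ and $\beta=2\bar b$. Over all class distributions, the VUS of an optimal scoring function with consecutive AUCs $a$ and $b$ takes exactly the values $V$ such that*
$$\frac{(\alpha+\beta-1)_+^3}{6\alpha\beta}\ \le\ V-(a+b-1)\ \le\ \frac{\alpha\beta}{6}.$$

### 4.3 More than three classes

If only consecutive labels are compared, the question has a short answer for any number $K$ of classes, by a classical theorem on total positivity. For the closely related determinantal structure of descents, see [BDF10].

Let $V_{i,j}=\mathbb P\{S_i<S_{i+1}<\dots<S_j\}$, with $V_{i,i}=1$. Let $A$ be the upper triangular matrix indexed by $0,\dots,K$ with $A_{ii}=1$ and $A_{ij}=V_{i+1,j}$ for $i<j$.

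**Proposition 4.3.** (CONSECUTIVE VOLUMES) *An array $(V_{i,j})$ is attainable if and only if all minors of $A$ are nonnegative. In particular, the $K$-class VUS is at most the product of the $K-1$ consecutive AUCs.*

## 5 Illustrative examples

**First example (VUS ranges).** Table 1 is read off Theorem 4.1.

Table 1. VUS values compatible with given AUCs

| $(a,b,c)$ | Attainable VUS |
|---|---|
| $(0.5,\ 0.5,\ 0.5)$ | $[0,\ 0.25]$ |
| $(0.6,\ 0.6,\ 0.9)$ | $[0.2,\ 0.4-\sqrt{0.016}\,]\approx[0.2,\ 0.274]$ |
| $(0.6,\ 0.6,\ 0.6)$ | $[0.2,\ 0.36]$ |
| $(0.6,\ 0.6,\ 0.36)$ | $[0.2,\ 0.24]\cup\{0.36\}$ |
| $(0.6,\ 0.6,\ 0.3)$ | none |

The second and third rows show that, with consecutive AUCs fixed, separating the extreme classes better can lower the best possible VUS. The fourth row is disconnected. For an optimal scoring function with $a=b=0.6$, Proposition 4.2 gives approximately $[0.256,\ 0.307]$.

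**Second example (an obstruction that AUCs miss).** Put mass $4/15$ on each of the orderings $123$, $231$, $312$, and $1/15$ on each of the others. Condition (2) holds, and $(a,b,c,V)=(0.6,\,0.6,\,0.4,\,4/15)$ satisfies Theorem 4.1. However, for the three cyclic arrangements, $D^\pm=1/15$ and $f=(225-144)/15^4>0$. This vector lies in $\Omega$ and is not attainable.

**Third example (the intersection is needed).** The word $312312$ with all masses $1/2$ has $v_{312}=1/2$, $v_{213}=0$, and its other coordinates equal to $1/8$. It lies in $\Omega_{123}$. A single set $\Omega_{ijk}$ therefore does contain attainable vectors.

## 6 Conclusion

The constraints on the six ROC volumes of a three-class scoring function are exactly (2) and (3). They yield all the relations between the VUS and the pairwise AUCs, and so measure what is lost when a three-class ranking is assessed by pairs. For $K\ge4$, Theorem 3.2 constrains every triple of labels and Proposition 4.3 settles the consecutive volumes. We do not characterize the full vector of $K!$ volumes.

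## Appendix - Technical Proofs

We begin with two lemmas. For a probability vector $v$, keep the notation $a,b,c,V,W$ of Section 4, and set
$$x=v_{132},\qquad x'=v_{213},\qquad \Delta=ab-V,\qquad G=V\Delta-\bar a b\,x-a\bar b\,x'.$$
Then $c=V+x+x'$, $v_{312}=h_2-x$ and $v_{231}=\ell_2-x'$. Moreover
$$h_2=a-V=a\bar b+\Delta,\qquad \ell_2=b-V=\bar ab+\Delta,\qquad \Delta=\ell_2h_2-VW=\bar a\bar b-W.$$
Substitution in (1) gives the following table.

| $ijk$ | $D^-$ | $D^+$ | $f$ |
|---|---|---|---|
| $123$ | $V\bar b-xb$ | $\Delta-x'\bar b$ | $\bar b\,(G+xx')+xbW$ |
| $231$ | $\ell_2c-x'$ | $h_2c-x$ | $c\,G+xx'$ |
| $312$ | $\Delta-x\bar a$ | $V\bar a-x'a$ | $\bar a\,(G+xx')+x'aW$ |

**Lemma 1** *If $G>0$, then $v\in\Omega$.*

*Proof* We have $V>0$ and $\Delta>0$, so $\bar a,\bar b,c,h_2>0$. The three values of $f$ in the table are then positive. Hence $D^-D^+>0$ in each row, and it suffices to find one positive factor per row.

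Both $\bar abx$ and $a\bar bx'$ are less than $V\Delta\le V\bar a\bar b$. This gives $D^-_{123}>0$ and $D^+_{312}>0$. Finally, $G=\Delta c-\ell_2x-h_2x'$, so $h_2x'<\Delta c\le\ell_2h_2c$. This gives $D^-_{231}>0$. □

Next, consider the word $1231231$ with successive masses $p,y,z,q,\bar y,\bar z,r$, where $p+q+r=1$. Put $m=\bar yz$ and $n=1-m=y+\bar y\bar z$. Its profile is
$$\begin{aligned}
v_{132}&=pm, & v_{312}&=qm, & v_{321}&=rm,\\
v_{123}&=pn+q\bar y\bar z,\quad & v_{213}&=qy\bar z,\quad & v_{231}&=rn+qyz.
\end{aligned}\tag{8}$$

**Lemma 2** *Let $v$ be a probability vector with positive coordinates that lies in the closure of $\Omega_{123}$ but not in $\Omega_{123}$. Then $f_{123}(v)=0$, and $v$ has the form (8) with all seven masses positive.*

*Proof* We drop the index $123$ from $D^\pm$ and $f$. By continuity, $D^\pm\ge0$ and $f\ge0$. As the coordinates are positive, $f\ge0$ forces $D^\pm>0$. Since $v\notin\Omega_{123}$, it follows that $f=0$.

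Define $m=a_{32}$, $n=a_{23}$ and $(p,q,r)=(v_{132},v_{312},v_{321})/m$, so that $p+q+r=1$. Then
$$D^-=m(v_{123}-pn),\qquad D^+=m(v_{231}-rn),\qquad D^-+D^+=m(qn-v_{213}). \tag{9}$$
Consider the matrix with positive entries
$$\begin{pmatrix}D^+/(mq)&v_{213}/q\\ m&D^-/(mq)\end{pmatrix}.$$
Its entries sum to one by (9), and its determinant is $f/(mq)^2=0$. It therefore equals $\begin{pmatrix}yz&y\bar z\\ \bar yz&\bar y\bar z\end{pmatrix}$ for some $y,z\in(0,1)$. With (9), this gives (8). □

### Proof of Proposition 3.3

Suppose that $v^{\theta_1}\in\Omega$ for some $\theta_1\in(0,1)$. Let $\theta_0$ be the largest $\theta\in[0,\theta_1]$ with $v^\theta\notin\Omega$, and put $u=v^{\theta_0}$. Then $u$ has positive coordinates, and
$$v^\theta\in\Omega\quad\text{for }\theta_0<\theta\le\theta_1. \tag{10}$$
After a cyclic relabelling, we may assume that $u\notin\Omega_{123}$. By Lemma 2, $f_{123}(u)=0$ and $u$ has the form (8) with positive masses. At $u$, we have
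$$D^-_{123}=mq\bar y\bar z,\qquad D^+_{123}=mqyz,\qquad a_{12}=p+q\bar y,\qquad c=a_{13}=p+q\bar z.$$

Let $\delta$ denote the derivative at $u$ in the direction $w_i(u)$, applied to the homogeneous expressions (1). The velocity of $\theta\mapsto v^\theta$ is a positive multiple of $w_i(u)-u$. By Euler's identity, the derivative of $f_{123}$ at $u$ in the direction $u$ vanishes. Hence $\delta f_{123}<0$ would contradict (10). We treat the three possible lifted classes in turn.

*Class $i=1$.* Along (5), the quantities $D^\pm_{123}$, $v_{213}$ and $v_{312}$ are all multiplied by $1-\theta$, while $a_{32}$ is constant. Membership of $\Omega_{123}$ thus does not depend on $\theta<1$. This contradicts (10).

*Class $i=3$.* Here $\delta v_{123}=p+q\bar y$ and $\delta v_{213}=r+qy$, so $\delta a_{23}=1$ and $\delta a_{32}=0$. Hence $\delta D^-_{123}=mq\bar y$ and $\delta D^+_{123}=-rm$. Therefore
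$$\delta f_{123}=m^2q\,\big[\,qym-r\bar y\bar z-(r+qy)m\,\big]=-m^2qr\bar y<0.$$

*Class $i=2$.* Here $\delta v_{132}=p+q\bar z$ and $\delta v_{312}=r+qz$, so $\delta a_{32}=1$ and $\delta a_{23}=0$. Hence $\delta D^-_{123}=q\bar z(m-y)$ and $\delta D^+_{123}=rn+qyz$. Therefore
$$\begin{aligned}
\delta f_{123}&=mq\bar z\,\big[\,qyz(m-y)+\bar y(rn+qyz)-ym(r+qz+2q)\,\big]\\
&=mq\bar z\,(r\bar y\bar z-qyz).
\end{aligned}\tag{11}$$
The sign is decided by a second quartic. From (8) and the table, we have at $u$
$$D^-_{231}=yp\,\bar c+\bar y\bar z\,rc,\qquad D^+_{231}=m(\bar rc-p),\qquad v_{123}v_{321}=mr\,(yp+\bar y\bar z\,\bar r).$$
Collecting the terms in $yp$ and in $\bar y\bar z$, and using $c-p=q\bar z$ and $\bar c-r=qz$, we obtain
$$\begin{aligned}
f_{231}(u)&=m\,\big[\,yp\,\{(c-p)(\bar c-r)-pr\}-\bar y\bar z\,prc\,\big]\\
&=mp\,\big[\,q\bar z\,(qyz-r\bar y\bar z)-prn\,\big].
\end{aligned}$$
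By (10) and continuity, $f_{231}(u)\ge0$. Hence $qyz>r\bar y\bar z$, and (11) is negative. All three cases are thus impossible. □

### Proof of Proposition 3.4

Let $v$ be a boundary point of $\mathcal V$. The set $\mathcal V$ is invariant under relabelling. There are three cases.

*Case 1: equality holds in (2) for some $j$.* We may assume that $j=2$. Then $\Delta=0$, so $(V,h_2,\ell_2,W)=(ab,\,a\bar b,\,\bar ab,\,\bar a\bar b)$. Choose $\lambda,\lambda'\in[0,1]$ with $x=\lambda h_2$ and $x'=\lambda'\ell_2$. The word $1312131$ with masses
$$a\lambda,\quad \bar b,\quad a(1-\lambda),\quad 1,\quad \bar a\lambda',\quad b,\quad \bar a(1-\lambda')$$
has profile $v$. This construction applies to any probability vector with $\Delta=0$.

*Case 2: the inequalities (2) are strict and some coordinate vanishes.* We may assume that $v_{213}=0$. Then
$$h_3=V,\qquad \ell_2=v_{231},\qquad \ell_1=c,\qquad h_1=\bar a,\qquad b=V+\ell_2.$$
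These numbers are positive because (2) is strict. Set
$$\xi=V/b,\qquad \sigma=cb/V,\qquad \tau=\bar ab/\ell_2.$$
By (4), strictness for $j=3$ reads $0<c\bar b-x=V-cb$, so $\sigma<1$. Strictness for $j=2$ reads $0<\Delta=\ell_2-\bar ab$, so $\tau<1$. Since $v\notin\Omega$, Lemma 1 gives $0\ge G=V\ell_2-\bar abc$, that is, $\sigma\tau\ge b$.

The word $3132312$ with masses
$$1-\sigma,\quad \xi,\quad \sigma-b/\tau,\quad \tau,\quad b/\tau,\quad 1-\xi,\quad 1-\tau$$
is therefore well defined. In it, the event $S_2<S_3$ has probability $b$. On that event, $S_1$ is lowest with probability $\xi$ and highest otherwise. This matches $v_{123}$, $v_{231}$ and $v_{213}$. Overall, $S_1$ is lowest with probability $\xi\sigma=\ell_1$ and highest with probability $(1-\xi)\tau=h_1$. This matches $v_{132}$ and $v_{321}$, and hence also $v_{312}$.

*Case 3: the inequalities (2) are strict and all coordinates are positive.* Nearby points of the hyperplane can leave $\mathcal V$ only through (3). So $v$ lies in the closure of $\Omega$ or of $\Omega'$, but in neither set. After relabelling, Lemma 2 applies. □

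### Proof of Theorem 3.2

*Necessity.* Given $S_j=t$, the events $S_i<t$ and $S_k>t$ are independent. Their probabilities are respectively nondecreasing and nonincreasing in $t$. Chebyshev's association inequality gives $v_{ijk}\le a_{ij}a_{jk}$, which is (2) by (4).

For (3), it suffices by symmetry to exclude $\Omega$. Since $\Omega$ is open, it suffices to treat words. Given a word, add to each class a mass $\varepsilon>0$, spread uniformly over a common interval below all the atoms, and renormalize. The resulting triple is obtained from three i.i.d. uniform variables by inserting the atoms one at a time, from lowest to highest. Each insertion is a lift with $\theta<1$.

The initial profile $(1/6,\dots,1/6)$ has $D^\pm=0$, so it lies outside $\Omega$. Lifts with $\theta<1$ keep all coordinates positive. By Proposition 3.3, the final profile lies outside $\Omega$. Letting $\varepsilon\to0$, so does the profile of the word.

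*Sufficiency.* Let $v\in\mathcal V$. By Proposition 3.4, we may assume that $v$ is an interior point. Its coordinates are then positive, so $v\ne w_1(v)$. Extend the line (5), with $i=1$, to negative $\theta$. By compactness, there is a smallest $\theta_*\le0$ such that $u=v^{\theta_*}\in\mathcal V$.

The point $u$ is on the boundary, so it is the profile of a word of length at most $7$. Since $w_1(u)=w_1(v)$, we have
$$v=(1-\lambda)\,u+\lambda\,w_1(u),\qquad \lambda=\frac{-\theta_*}{1-\theta_*}\in[0,1).$$
Thus $v$ is obtained by appending one letter $1$ of mass $\lambda$ and multiplying the other masses of class $1$ by $1-\lambda$.

*Minimality.* Profiles of words of length at most $7$ form finitely many polynomial families, each with at most $4$ free parameters. They have five-dimensional measure zero. On the other hand, at $(1/6,\dots,1/6)$ the inequalities (2) are strict and every $f_{ijk}$ is negative. So $\mathcal V$ has nonempty interior in the hyperplane. □

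### Proof of Theorem 4.1

We have $M-ab=\max(a\bar b,\bar ab)>0$ and $\kappa=1+\Delta/(M-ab)$. Exchanging labels $1$ and $3$ maps $(a,b,c,V,W)$ to $(\bar b,\bar a,\bar c,W,V)$. It leaves $\Delta$ and $\kappa$ unchanged, and swaps the two inequalities in (7).

*Necessity.* Condition (6) expresses $V,W,\Delta\ge0$. By Theorem 3.2 and Lemma 1, $G\le0$. Hence
$$V\Delta\le\bar ab\,x+a\bar b\,x'\le(M-ab)(c-V),$$
which is $c\ge\kappa V$. The other inequality follows by the exchange.

*Sufficiency.* Fix $a,b,V$ satisfying (6). If $\Delta=0$, then $\kappa=1$, and Case 1 above produces every $c\in[V,\,1-W]$. Suppose now that $\Delta>0$. As $\Delta\le\min(ab,\bar a\bar b)$, we have $a,b\in(0,1)$.

Consider all independent, almost surely distinct triples with these values of $a,b,V$ in which $S_2$ takes exactly two values $t_1<t_2$. Put $\rho=\mathbb P\{S_2=t_1\}/\mathbb P\{S_2=t_2\}$. The constraints on $a$ and $b$ mean that, for some $Q,R\ge0$,
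$$\mathbb P\{S_1<t_1\}=a-Q,\qquad \mathbb P\{S_1<t_2\}=a+\rho Q,$$
$$\mathbb P\{S_3>t_1\}=b+R,\qquad \mathbb P\{S_3>t_2\}=b-\rho R.$$
The VUS is then $ab-\rho QR$. The admissible parameters are therefore the positive solutions of
$$\rho QR=\Delta,\qquad Q\le a,\qquad \rho Q\le\bar a,\qquad R\le\bar b,\qquad \rho R\le b.$$
This set is convex in logarithmic coordinates, hence connected.

The points $t_1,t_2$ cut the line into three intervals. Given that $S_1$ and $S_3$ both fall in one of them, the probability that $S_1<S_3$ can be chosen freely in $[0,1]$. The value $c$ is a continuous function of these three probabilities and of $(\rho,Q,R)$. So the values of $c$ in this family form an interval, and it remains to reach both ends of (7).

The choice $\rho=\bar ab/\Delta$, $Q=\Delta/b$, $R=\Delta/\bar a$ is admissible. Placing $S_3$ below $S_1$ within each interval gives
$$c=(a-Q)(b+R)=V\Big(1+\frac{\Delta}{\bar ab}\Big).$$
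The choice $\rho=\Delta/(a\bar b)$, $Q=a$, $R=\bar b$ is also admissible, and gives in the same way
$$c=(a+\rho Q)(b-\rho R)=V\Big(1+\frac{\Delta}{a\bar b}\Big).$$
The smaller of these two values is $\kappa V$. Apply the same construction to $(\bar b,\bar a,W)$ and exchange labels $1$ and $3$. This yields a member of the original family with $c=1-\kappa W$. □

### Proof of Proposition 4.2

Apply the distribution function of $S_2$ to all three scores. This makes $S_2$ uniform on $[0,1]$ and almost surely preserves comparisons with $S_2$. For $t\in(0,1)$, let $\varphi(t)=\mathbb P\{S_1>t\}$ and $\psi(t)=\mathbb P\{S_3<1-t\}$.

Optimal ROC curves are concave and lie above the diagonal, see [CV09]. Hence $\varphi$ and $\psi$ are convex, nonincreasing, bounded by $1$, and tend to $0$ at $1$. Such functions are mixtures of hinge functions:
$$\varphi(t)=\mathbb E\,(1-t/T)_+,\qquad \psi(t)=\mathbb E\,(1-t/T')_+.$$
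Here $T$ and $T'$ may be taken independent with values in $[0,1]$, and a hinge with parameter $0$ is zero. From $\bar a=\int\varphi$ and $\bar b=\int\psi$, we get $\mathbb ET=\alpha$ and $\mathbb ET'=\beta$. Moreover
$$W=\int_0^1\varphi(t)\,\psi(1-t)\,dt=\mathbb E\,g(T,T'),\qquad g(t,t')=\frac{(t+t'-1)_+^3}{6tt'},$$
with $g=0$ when $tt'=0$.

The function $g$ is convex in each variable, because $t\mapsto(t-d)_+^3/t$ is continuously differentiable for $d\ge0$, with second derivative $2-2d^3/t^3\ge0$ for $t>d$. Jensen's inequality, applied twice, gives $W\ge g(\alpha,\beta)$. Convexity also gives $g(t,t')\le tt'g(1,1)=tt'/6$, so $W\le\alpha\beta/6$.

Conversely, take any laws for $T$ and $T'$, and let $F_2$ be uniform on $[0,1]$. Let $F_1$ be the mixture of the uniform laws on $[0,T]$, using $[-1,0]$ when $T=0$. Let $F_3$ be the mixture of the uniform laws on $[1-T',1]$, using $[1,2]$ when $T'=0$. For each pair $k<l$, the likelihood ratio $dF_l/dF_k$ is nondecreasing where it is defined. By the Neyman-Pearson lemma, the identity is an optimal scoring function.

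Constant $T,T'$ give the lower bound, and Bernoulli $T,T'$ give the upper bound. Mixing these laws preserves the means and gives all intermediate values by continuity. □

### Proof of Proposition 4.3

We use the Loewner-Whitney theorem ([Whi52], [Loe55], see also [BFZ96]). It states that an upper triangular matrix with unit diagonal has nonnegative minors if and only if it is a finite product of matrices $I+tE_{k-1,k}$ with $t\ge0$, where the $E_{ij}$ are the matrix units.

For a word on $K$ labels, with letters $k_1,\dots,k_N$ and masses $t_1,\dots,t_N$, expanding the product shows that
$$A=(I+t_1E_{k_1-1,k_1})\cdots(I+t_NE_{k_N-1,k_N}).$$
Words are dense by the argument of subsection 2.2, so the minors of any attainable $A$ are nonnegative. Conversely, if the minors are nonnegative, then $A$ has such a factorization. The identities $A_{k-1,k}=1$ say that the masses of each label sum to one, so the factorization is a word.

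Finally, for $2\le k<K$, the minor with rows $0,k-1$ and columns $k,k+1$ gives $V_{1,k+1}\le V_{1,k}\,V_{k,k+1}$. The product bound follows by induction. □

## References

[AV19] H. Abels and E. B. Vinberg. On free two-step nilpotent Lie semigroups and inequalities between random variables. *Journal of Lie Theory*, 29, 2019.

[BDF10] A. Borodin, P. Diaconis, and J. Fulman. On adding a list of numbers (and other one-dependent determinantal processes). *Bull. Amer. Math. Soc.*, 47:639–670, 2010.

[BFZ96] A. Berenstein, S. Fomin, and A. Zelevinsky. Parametrizations of canonical bases and totally positive matrices. *Advances in Mathematics*, 122:49–149, 1996.

[BM60] H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

[CRV] S. Clémençon, S. Robbiano, and N. Vayatis. Ranking multi-class data: optimality and pairwise aggregation. Preprint.

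[CV09] S. Clémençon and N. Vayatis. Tree-based ranking methods. *IEEE Transactions on Information Theory*, 55(9):4316–4336, 2009.

[DD23] O. V. Demler and I. A. Demler. Non-transitivity of the win ratio and the area under the receiver operating characteristics curve (AUC): a case for evaluating the strength of stochastic comparisons. arXiv:2309.01791, 2023.

[Fal78] J.-C. Falmagne. A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18:52–72, 1978.

[FHLW26] K. Feng, H. Hong, J. Li, and W. Wei. Optimal allocation and volume under surface. arXiv:2609.38875, 2026.

[Loe55] C. Loewner. On totally positive matrices. *Mathematische Zeitschrift*, 63:338–340, 1955.

[Nag42] M. Nagumo. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proc. Phys.-Math. Soc. Japan*, 24:551–559, 1942.

[NY04] C. T. Nakas and C. T. Yiannoutsos. Ordered multiple-class ROC analysis with continuous measurements. *Statistics in Medicine*, 23:3437–3449, 2004.

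[Pod22] A. V. Podobryaev. Attainable set for rank 3 step 2 free Carnot group with positive controls. Preprint, 2022.

[Scu96] B. K. Scurfield. Multiple-event forced-choice tasks in the theory of signal detectability. *Journal of Mathematical Psychology*, 40:253–269, 1996.

[ST59] H. Steinhaus and S. Trybuła. On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.*, 7:67–69, 1959.

[Suc02] R. Suck. Independent random utility representations. *Mathematical Social Sciences*, 43:371–389, 2002.

[Try61] S. Trybuła. On the paradox of three random variables. *Zastosowania Matematyki*, 5:321–332, 1961.

[Whi52] A. M. Whitney. A reduction theorem for totally positive matrices. *Journal d'Analyse Mathématique*, 2:88–92, 1952.
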